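# Approximate Planning in Continuous-Time Markov Decision Processes on Bounded-Degree Graphs Reduces to MAP Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning for agents on a graph is often recast as inference, usually without a guarantee relative to the true optimum. We prove such a guarantee for graph-based Markov decision processes in continuous time. We assume that the horizon, the local rates and rewards, the local state and action spaces, and the number of parents are bounded independently of the number $N$ of agents. The coupling need not be weak.

We first show that a central planner who revises all actions once every $h$ time units loses only $O(h)$ per agent against one who reacts to every jump. This bound is uniform in $N$, and its order is sharp. We deduce that, for every fixed $\delta>0$, the optimal value is with high probability within $\delta N$ of the maximum a posteriori (MAP) score of an explicit, randomly generated Markov random field on the same graph. The field has a description of polynomial size, and of linear size if the number of children is also bounded. A $\delta N$-optimal centralized policy needs $O(1/\delta)$ MAP queries. Hence planning to within $\delta N$ lies in AM, a randomized version of NP. In contrast, we show that planning to within $N^{1-c}$ is PSPACE-hard for every $c>0$.

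## 1 Introduction

Epidemics, opinions and network traffic are driven by many units that change state at their own random times. Graph-based Markov decision processes (GMDPs) model the control of such systems (Sabbadin, Peyrard, and Forsell 2012). Their state space grows exponentially with the number $N$ of agents, so dynamic programming is out of reach.

A popular alternative is to translate planning into inference in a graphical model (Toussaint and Storkey 2006; Kappen, Gómez, and Opper 2012; Cheng et al. 2013). Linzner and Koeppl (2020) did so for continuous-time GMDPs, using a weak-coupling expansion of a variational bound. To compare with other solvers, they also converted their problems to discrete time, agent by agent. Their work raises two questions. Does a discrete-time model with a step independent of $N$ capture the continuous-time optimum? And can inference on the interaction graph deliver that optimum with a controlled error?

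There are reasons to doubt both. Under stochastic dynamics, planning differs from marginal, MAP and marginal MAP inference in the time-unrolled model (Lázaro-Gredilla et al. 2024). Moreover, a continuous-time planner sees on the order of $N$ jumps per unit of time and may change every action after each of them. Games against nature with many rounds are PSPACE-hard, even to approximate (Papadimitriou 1985; Condon et al. 1997), whereas MAP inference is an NP optimization problem.

Existing results do not settle the matter. The classical discretization bounds require the step to be small compared with the inverse of the total jump rate, which here is of order $1/N$ (Neuhäußer and Zhang 2010; Fearnley et al. 2011). Zhong (2026) studies the cost of holding actions fixed for finite-state jump processes with bounded exit rates. Bounds uniform in $N$ are known for diffusions with mean-field interaction (Pradhan and Yüksel 2025). On graphs, Zhang et al. (2023) compete with the centralized optimum in discrete time, under entropy regularization and weak interaction. We know of no earlier bound, for general graphs and couplings, that makes the discretization loss per agent vanish uniformly in $N$.

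We answer both questions positively, for a bounded horizon, bounded local models and a bounded number of parents.

1. Holding all actions fixed on slots of length $h$ costs $O(Nh)$ (Theorem 1). This order cannot be improved.
2. For fixed $\delta$, the optimal value is with high probability within $\delta N$ of the score of one MAP problem on the same graph. With $O(1/\delta)$ such problems one obtains a $\delta N$-optimal centralized policy (Theorem 2).
3. On every class of bounded-degree graphs, planning and MAP inference are equally tractable at fixed accuracy per agent (Corollary 1). With three parents per agent and error $N^{1-c}$, planning is PSPACE-hard (Theorem 3).

The main new step is the first. We slow the agents down one at a time and let the others re-optimize. The gain from changing one agent's state then turns out to be a bounded supermartingale, up to a drift that is of order one on average over the agents. This holds however erratically the optimal policy reacts to distant jumps.

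Several ingredients have precedents. The supermartingale is a jump analogue of the adjoint process in the stochastic maximum principle (Peng 1990). We combine it with the telescoping sum used to analyze follow-the-leader (Kalai and Vempala 2005). Random order is known to permit batching in sampling problems without control (Anari, Gao, and Rubinstein 2024). Once the number of rounds is bounded, we use sampled scenario trees (Kearns, Mansour, and Ng 2002; Kleywegt, Shapiro, and Homem-de-Mello 2002), in the spirit of the round collapse of Babai and Moran (1988).

Section 2 fixes the model. Section 3 treats the discretization and Section 4 the reduction to inference. Section 5 gives three examples. The detailed proofs are in Appendices A–F.

## 2 Background

**Continuous-time MDPs on Graphs.** Agents $n\in[N]=\{1,\dots,N\}$ occupy the nodes of a directed graph. The *family* of $n$ consists of $n$ and its parents. Agent $n$ has a state $x_n\in\mathcal X_n$ and an action $a_n\in\mathcal A_n$. Both sets have at most $q$ elements, where $q\ge2$. We write $s=(x_1,\dots,x_N)$ and $a=(a_1,\dots,a_N)$, and $s^{n\to y}$ for $s$ with $x_n$ replaced by $y$.

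We choose the unit of time so that each agent jumps at total rate at most one. Equivalently, each agent has an independent Poisson clock of rate one. When it rings, the agent draws a state from a distribution $p_n(\cdot\mid s,a_n)$, possibly its current state. The generator is

$$\mathcal L^a f(s)=\sum_n\sum_y p_n(y\mid s,a_n)\,[f(s^{n\to y})-f(s)].$$

The reward rate is $R(s,a)=\sum_nR_n(s,a_n)$, with $R_n\in[0,1]$. Both $p_n$ and $R_n$ depend on $s$ only through the family of $n$. A *policy* chooses the joint action $A(t)$ from the entire past of the state process $S$, possibly at random.

**Definition 1.** Let $d:[0,T]\to[0,1]$ be a continuous, non-increasing discount function. For the initial state $s_0$, put

$$V^\pi=\mathsf E^\pi\int_0^T d(t)\,R(S(t),A(t))\,\mathrm dt,\qquad V^*=\sup_\pi V^\pi .$$

An infinite horizon with $d(t)=\gamma^t$, $\gamma<1$, can be truncated at $T$ with error at most $N\gamma^T/\ln(1/\gamma)$. Our approximation guarantees at fixed accuracy per agent therefore cover that case too.

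**Influence.** We measure the coupling as follows.

**Definition 2.** Let $c_{nm}$ be the smallest number such that

$$\|p_n(\cdot\mid s,\alpha)-p_n(\cdot\mid s',\alpha)\|_{\rm TV}\le c_{nm},\qquad |R_n(s,\alpha)-R_n(s',\alpha)|\le c_{nm}$$

for all $\alpha\in\mathcal A_n$ and all $s,s'$ that agree outside coordinate $m$. The GMDP has *influence at most* $\Delta$ if all row sums of $C=(c_{nm})$ are at most $\Delta$. The bound is *two-sided* if the column sums are also at most $\Delta$.

If every agent has at most $\kappa$ parents, then $\Delta=\kappa+1$ is always valid. This bound is two-sided if every agent also has at most $\kappa$ children. Define

$$\ell_m=\sum_n(e^{TC})_{nm},\qquad \Lambda=e^{\Delta T}.$$

If $\Delta<1$, one may use $\ell_m=\sum_n((I-C)^{-1})_{nm}$ and $\Lambda=1/(1-\Delta)$ throughout instead. With either choice, $\sum_m\ell_m\le\Lambda N$. In the two-sided case, also $\ell_m\le\Lambda$. We set

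$$L_m=\ell_m-1,\qquad \Gamma=3q\Lambda\,\big(1+(\Delta+1)T\big).$$

We write $\operatorname{osc}_mf$ for the largest change of $f(s)$ caused by changing $x_m$ alone.

**The Synchronous Model.** Let $K$ be an integer with $h=T/K\le1$. Put $t_k=kh$ and $d_k=\int_{t_k}^{t_{k+1}}d(t)\,\mathrm dt$. Discretizing each agent separately gives the kernel

$$P_h^a(s'\mid s)=\prod_n\big[(1-h)\mathbf 1\{x_n'=x_n\}+h\,p_n(x_n'\mid s,a_n)\big].$$

The value functions of this discrete-time GMDP are $W_K=0$ and

$$Q_k(s,a)=d_kR(s,a)+P_h^aW_{k+1}(s),\qquad W_k(s)=\max_aQ_k(s,a).$$

In the continuous-time process, an agent *holds* if its action on each slot $[t_k,t_{k+1})$ is constant and chosen at time $t_k$. In a *held policy*, all agents hold.

**MAP Inference.** A Markov random field on the graph has one label $\sigma_n$ per agent and distribution proportional to $e^{\Phi(\sigma)}$. Here $\Phi=\sum_n\phi_n$, and the factor $\phi_n$ depends only on the labels in the family of $n$. The *MAP score* is $\max_\sigma\Phi(\sigma)$.

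## 3 Discretization Uniformly in the Number of Agents

**Theorem 1 (Holding actions).** *For every GMDP of influence at most $\Delta$ and every $h=T/K\le1$,*

$$|V^*-W_0(s_0)|\le\Gamma Nh .$$

*Moreover, every held policy $\pi$ satisfies*

$$V^*-V^\pi\le\Gamma Nh+\sum_{k<K}\mathsf E^\pi\big[W_k(S(t_k))-Q_k(S(t_k),A(t_k))\big].\tag{1}$$

*In particular, holding a maximizer of $Q_k(S(t_k),\cdot)$ on each slot loses at most $\Gamma h$ per agent.*

The constant $\Gamma$ does not depend on $N$, although a slot contains about $Nh$ rings to which the policy cannot react. If $\Delta<1$, it grows only linearly in $T$. We prove the theorem through four propositions.

**Hybrid Problems.** For $B\subseteq[N]$, let $J(B)$ be the optimal value when the agents in $B$ must hold and the others are unrestricted. Thus $J(\emptyset)=V^*$.

Let $b=(b_m)_{m\in B}$ denote the held actions. Starting from $U_K=0$, define $\Psi$ on each slot, backwards in time, by

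$$-\partial_t\Psi(t,s,b)=\sum_{m\in B}H_m(t,s,b;b_m)+\sum_{m\notin B}\max_\alpha H_m(t,s,b;\alpha),\tag{2}$$

$$H_m(t,s,b;\alpha)=d(t)R_m(s,\alpha)+\sum_yp_m(y\mid s,\alpha)\,[\Psi(t,s^{m\to y},b)-\Psi(t,s,b)],$$

with $\Psi(t_{k+1}-,s,b)=U_{k+1}(s)$ and $U_k(s)=\max_b\Psi(t_k,s,b)$. This is a finite system of ordinary differential equations with a Lipschitz right-hand side.

Suppose that the agents in $B$ hold the actions $b(t)$ under $\pi$. Dynkin's formula, applied on each slot, gives

$$\begin{aligned}U_0(s_0)-V^\pi={}&\sum_{k<K}\mathsf E\big[U_k(S(t_k))-\Psi(t_k,S(t_k),b(t_k))\big]\\&+\mathsf E\int_0^T\sum_{m\notin B}\big[\max_\alpha H_m(\alpha)-H_m(A_m(t))\big]\mathrm dt,\end{aligned}\tag{3}$$

where $H_m$ is evaluated at $(t,S(t),b(t))$. All terms are non-negative. They vanish for the *greedy* policy, which takes a maximizer in each of them. Hence $J(B)=U_0(s_0)$. Ties are always broken by a fixed rule.

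**Proposition 1.** *Each of the functions $W_k$ and $\Psi(t,\cdot,b)$, for any $B$, satisfies $\operatorname{osc}_m\le L_m$ for all $m$.*

The proof couples two copies of the system that use the same actions. It is given in Appendix A.

**Slowing Down One Agent.** Fix $n\notin B$. The gain from moving agent $n$ to state $y$ at time $t$ is

$$G_y(t)=\Psi(t,S(t)^{n\to y},b(t))-\Psi(t,S(t),b(t)).$$

By Proposition 1, $|G_y|\le L_n$. A jump of any of the $N$ agents can change $G_y$. Optimality nevertheless bounds its drift from above.

**Proposition 2.** *Suppose that all agents other than $n$ follow the greedy policy for $B$, while agent $n$ follows any policy. Then $G_y(t)-D_nt$ is a supermartingale on $[0,T)$, where*

$$D_n=2L_n+\sum_mc_{mn}\ell_m .$$

The reason is that the action which is optimal at $s$ is also available at $s^{n\to y}$. When the two instances of (2) are subtracted, the contributions of all agents that $n$ does not influence cancel. Appendix B has the calculation.

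**Proposition 3.** *For every $B$ and every $n\notin B$,*

$$0\le J(B)-J(B\cup\{n\})\le h\,\big[(2+2q+\Delta T)\ell_n+qTD_n\big].$$

Here agent $n$ holds the action that is greedy at the start of each slot. Its losses telescope over the slots, and Proposition 2 bounds the remainder independently of $K$. See Appendix C.

**From Held Actions to Synchronous Updates.** For the constant action $a$, put

$$\mathcal T_k^af(s)=\mathsf E\Big[\int_{t_k}^{t_{k+1}}d(t)R(S(t),a)\,\mathrm dt+f(S(t_{k+1}))\ \Big|\ S(t_k)=s\Big].$$

**Proposition 4.** *If $\operatorname{osc}_mf\le L_m$ for all $m$, then*

$$|\mathcal T_k^af(s)-d_kR(s,a)-P_h^af(s)|\le\rho:=\tfrac12(\Delta+2)\Lambda Nh^2 .$$

This is a coupling estimate without any optimization, proved in Appendix D.

*Proof of Theorem 1.* Add the agents to $B$ one at a time. Since $\sum_nD_n\le(\Delta+2)\Lambda N$ and $q\ge2$, Proposition 3 gives

$$\begin{aligned}0\le V^*-J([N])&\le\big[2+2q+\Delta T+q(\Delta+2)T\big]\Lambda Nh\\&\le q\,\big[3+2(\Delta+1)T\big]\Lambda Nh .\end{aligned}\tag{4}$$

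For $B=[N]$ we have $U_k=\max_a\mathcal T_k^aU_{k+1}$. Proposition 4 with $f=W_{k+1}$ yields $\|U_k-W_k\|_\infty\le\|U_{k+1}-W_{k+1}\|_\infty+\rho$. Therefore

$$|J([N])-W_0(s_0)|\le K\rho .\tag{5}$$

For a held policy, telescoping and Proposition 4 give

$$\begin{aligned}W_0(s_0)-V^\pi&=\sum_{k<K}\mathsf E\big[W_k(S(t_k))-\mathcal T_k^{A(t_k)}W_{k+1}(S(t_k))\big]\\&\le K\rho+\sum_{k<K}\mathsf E\big[W_k(S(t_k))-Q_k(S(t_k),A(t_k))\big].\end{aligned}\tag{6}$$

Finally, $2K\rho=(\Delta+2)T\Lambda Nh\le q(\Delta+1)T\Lambda Nh$. The first claim follows from (4) and (5), and the second from (4)–(6). ∎

## 4 Planning via MAP Inference

**The Random Field.** Write one step of the synchronous model as $x_n'=F_n(s,a_n,\xi_n)$. Here the $\xi_n$ are independent, and $F_n$ depends on $s$ only through the family of $n$. Inverse transform sampling gives such a representation, and any other one will do.

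Take a rooted tree of depth $K$ in which every inner node has $M$ successors. Write $|v|$ for the depth of node $v$ and $v^-$ for its predecessor. Attach an independent copy $\xi(v)$ of $(\xi_1,\dots,\xi_N)$ to every node other than the root.

The label $\sigma_n$ lists a state $x_n(v)$ for each non-root node and an action $a_n(v)$ for each inner node. The state at the root is $s_0$. Let $\beta=\lceil\Lambda\rceil$ in the two-sided case and $\beta=\lceil\Lambda N\rceil$ otherwise, so that $\beta\ge\max_n\ell_n$. The factors are

$$\begin{aligned}\phi_n(\sigma)={}&\sum_{|v|<K}M^{-|v|}\,d_{|v|}\,R_n(s(v),a_n(v))\\&-\beta\sum_{|v|\ge1}M^{-|v|}\,\mathbf 1\big\{x_n(v)\ne F_n(s(v^-),a_n(v^-),\xi_n(v))\big\}.\end{aligned}\tag{7}$$

Each factor involves one family and takes values in $[-\beta K,T]$. For $\delta\in(0,1]$ we choose

$$K=\lceil2\Gamma T/\delta\rceil,\qquad\eta=\frac{\delta}{6K},\qquad M=\big\lceil(1+\ln q)\,\beta\Lambda K^2/\eta^2\big\rceil .\tag{8}$$

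> **Algorithm 1: Planning by MAP queries**
>
> For $k=0,\dots,K-1$:
> 1. Observe $S(t_k)$.
> 2. Draw a fresh field (7) of depth $K-k$, with root state $S(t_k)$ and weights $d_k,\dots,d_{K-1}$.
> 3. Find a labelling whose score is within $\eta N$ of the MAP score.
> 4. Hold its root actions until $t_{k+1}$.

**Theorem 2 (Reduction to MAP inference).** *Consider a GMDP of influence at most $\Delta$, with the parameters (8).*

*(a) With probability at least $1-e^{-N}$, we have $\,|V^*-\max_\sigma\Phi(\sigma)|\le\delta N$.*

*(b) The policy of Algorithm 1 has value at least $V^*-\delta N$.*

*(c) For fixed $q,\Delta,T$, the algorithm makes $O(1/\delta)$ queries, and each label has $(2N/\delta)^{O(1/\delta)}$ entries. In the two-sided case, each label has $(2/\delta)^{O(1/\delta)}$ entries, independently of $N$.*

*Proof.* Let $\widehat Q(a)$ be the best score among labellings with root action $a$, and put $Z=\max_a|\widehat Q(a)-Q_0(s_0,a)|$. Appendix E shows that

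$$\mathsf P(Z>\eta N)\le e^{-N},\qquad\mathsf EZ\le\eta N,\tag{9}$$

and that the same holds, with $Q_k$, for the field of step $k$ and any root state.

Since $\Gamma h\le\delta/2$, part (a) follows from Theorem 1. In Algorithm 1, the chosen action maximizes $Q_k$ up to $2Z+\eta N$. Each summand in (1) is therefore at most $3\eta N$, and the total loss is at most $\delta N/2+3K\eta N=\delta N$. Part (c) holds because the tree has at most $2M^K$ nodes. ∎

**Consequences for Complexity.** We now take $d(t)=\gamma^t$ with fixed $\gamma\in(0,1]$, and GMDPs given by tables of rational numbers. A promise problem is in AM if it has a protocol in which the verifier sends a random string and checks the prover's reply in polynomial time, with bounded error.

**Corollary 1.** *(a) Fix $\kappa,q,T,\delta$. For GMDPs with at most $\kappa$ parents per agent and a given threshold $\theta$, distinguishing $V^*\ge\theta+\delta N$ from $V^*\le\theta$ is in AM. The problem is NP-hard for $\kappa=3$, $q=2$, $\gamma=1$ and suitable constants $T,\delta$.*

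*(b) On any class of graphs of bounded in- and out-degree, the following are equivalent.*

- *For all fixed $q,T,\gamma,\delta$, the value $V^*$ can be approximated within $\delta N$ in randomized polynomial time.*
- *For every fixed label alphabet and fixed $\delta$, the MAP score of fields with factors in $[0,1]$ can be approximated within $\delta N$ in randomized polynomial time.*

*Proof.* For membership in AM, the verifier draws the field for accuracy $\delta/4$. The prover must return a labelling of score at least $\theta+\delta N/2$. Rounding the $d_k$ and the samples to polynomially many bits causes negligible error. On bounded-degree graphs, the field has a fixed alphabet and bounded factors, which can be rescaled to $[0,1]$. This gives one direction of (b).

Conversely, let a field with factors in $[0,1]$ be given. Use its labels as both states and actions, and set $p_n(y\mid s,a_n)=\mathbf 1\{y=a_n\}$, $R_n=\phi_n$ and $\gamma=1$. Clearly $V^*\le T\max\Phi$. Now play a MAP labelling at all times. By time $t$, a given family has adopted it with probability at least $1-(\kappa+1)e^{-t}$. Hence

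$$0\le\max\Phi-V^*/T\le(\kappa+1)N/T .$$

A large constant $T$ gives the other direction of (b). It also gives NP-hardness, because Max-Cut on cubic graphs is NP-hard with a gap linear in $N$ (Berman and Karpinski 1999). ∎

Planning at fixed accuracy per agent is thus not PSPACE-hard, unless PSPACE = AM. At finer accuracy it is.

**Theorem 3 (Fine accuracy).** *For every $c>0$, approximating $V^*$ within $N^{1-c}$ is PSPACE-hard. This holds for $T=1$, $d\equiv1$, $q=3$, at most three parents per agent, and two-sided influence at most $2$.*

The proof is in Appendix F. Its instances have an unbounded number of children per agent, but the two-sided case of Theorem 2 applies to them. So the reduction in Theorem 2(a) cannot be made polynomial in both $N$ and $1/\delta$, unless PSPACE = AM.

## 5 Examples

**Tracking.** The order $Nh$ in Theorem 1 is sharp. Take $T=1$, $d\equiv1$ and $N/2$ disjoint pairs of binary agents. When the leader of a pair rings, it draws a fair bit. When the follower rings, it adopts its action. The pair earns reward one while its two states agree.

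Let $u(t)$ be the probability of agreement, and $e(t)$ the probability that the follower's action differs from the leader's state. Then $\dot u=\frac32-e-2u$. An unrestricted policy achieves $e=0$. Under any held policy, on the $k$-th slot,

$$e(t)\ge\tfrac12\big(1-\exp(-(t-t_k))\big)\ge(t-t_k)/4 .$$

The sawtooth $t-t_k$ has integral at least $h/8$ over $[0,\frac12]$. The total loss of any held policy is therefore at least

$$\frac N2\int_0^1\frac{1-\exp(-2(1-t))}2\cdot\frac{t-t_k}4\,\mathrm dt\ \ge\ \frac N2\cdot\frac{1-\exp(-1)}2\cdot\frac h{32}\ \ge\ \frac{Nh}{250}.$$

**Scheduled Updates.** The randomness of the clocks is essential. In the same example, let agent $n$ update only once, at time $n/N$, with each follower directly after its leader. An unrestricted policy matches every pair. Under a held policy, all but $O(K)$ followers must commit before their leader's bit is drawn. The loss is then $\Omega(N)-O(K)$.

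**Synchronization.** Let states and actions lie in $\{-1,1\}$. At a ring, an agent adopts its action, copies a parent, or takes a fixed value. The probabilities of these alternatives do not depend on states or actions. Up to a shift and a positive scale, let

$$R_n=x_n\Big(J_n+\sum_{m\text{ parent of }n}J_{nm}x_m\Big),\qquad J_{nm}\ge0 .$$

Let $\xi_n$ record whether the agent rings and which alternative occurs. Then $F_n$ returns one variable or a constant. Since $-\mathbf 1\{x\ne x'\}=(xx'-1)/2$, the field (7) is a ferromagnetic Ising model with external fields. Its MAP labelling is found by a minimum cut (Greig, Porteous, and Seheult 1989).

For fixed $T$ and $\delta$, Algorithm 1 thus runs in polynomial time on all graphs with a bounded number of parents, including expanders. The synchronization benchmark of Linzner and Koeppl (2020) has this form after flipping states and actions on one sublattice of their grid.

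## 6 Conclusion

For continuous-time GMDPs with bounded horizon, local models and influence, the number of planning rounds needed for a given accuracy per agent does not depend on the number of agents. Approximate centralized planning therefore reduces to MAP inference on the interaction graph, without a weak-coupling assumption.

The result is structural: the labels are far too long for direct use at realistic accuracies. The policy also reads the global state $O(1/\delta)$ times, so we make no claim about policies that observe only parents. We leave open whether Theorem 1 extends to two competing teams, for which the proof of Proposition 2 does not apply.

## Appendix A – Oscillation of the Value Functions

We prove Proposition 1. Let $0\le\vartheta\le\varepsilon\le1$, let $\mathcal A'$ be a fixed set of joint actions, and put

$$g(s)=\max_{a\in\mathcal A'}\{\vartheta R(s,a)+P_\varepsilon^af(s)\}.\tag{10}$$

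Fix $a$ and two states that agree outside coordinate $m$. Couple their successors coordinate by coordinate, using the same ring indicators and maximal couplings of the $p_n$. The successors differ at $n\ne m$ with probability at most $\varepsilon c_{nm}$. They differ at $m$ with probability at most $1-\varepsilon+\varepsilon c_{mm}$. Taking a maximum preserves a common oscillation bound, so

$$\operatorname{osc}_mg\le(1-\varepsilon)\operatorname{osc}_mf+\varepsilon\sum_nc_{nm}(1+\operatorname{osc}_nf).$$

For the vector $u(f)=(1+\operatorname{osc}_mf)_m\ge\mathbf 1$, this reads, entrywise,

$$u(g)\le(1-\varepsilon)u(f)+\varepsilon\big(\mathbf 1+C^\top u(f)\big)\le e^{\varepsilon C^\top}u(f).\tag{11}$$

Start from $f=0$ and apply steps (10) of total length at most $T$, possibly taking maxima over families of functions between steps. By (11), every resulting function has $u\le e^{TC^\top}\mathbf 1$. If $\Delta<1$, the vector $(I-C^\top)^{-1}\mathbf 1\ge\mathbf 1$ is a fixed point of the monotone map in the middle of (11), so it also bounds $u$. This proves the claim for $W_k$.

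For $\Psi$, fix a slot and $b$. Take $\mathcal A'=\{a:a_B=b\}$ and $\vartheta=\varepsilon d(t)$. For fixed $N$ we have $P_\varepsilon^af=f+\varepsilon\mathcal L^af+O(\varepsilon^2\|f\|_\infty)$. Thus (10) is an Euler step for (2), up to $O(\varepsilon^2)$, and the scheme converges as $\varepsilon\to0$. Between slots we maximize over $b$. The bounds do not depend on $\varepsilon$ and pass to the limit. ∎

## Appendix B – The Supermartingale

We prove Proposition 2. Fix a time $t$ inside a slot, the held actions $b$ and the state $s$. Write

$$f=\Psi(t,\cdot,b),\qquad s'=s^{n\to y},\qquad g(s)=f(s')-f(s).$$

Let $a^*$ be the greedy joint action at $s$, with $a^*_B=b$. The action $a$ in use agrees with $a^*$ outside coordinate $n$. By (2),

$$\begin{aligned}-\partial_tf(s)&=d(t)R(s,a^*)+\mathcal L^{a^*}f(s),\\-\partial_tf(s')&\ge d(t)R(s',a^*)+\mathcal L^{a^*}f(s').\end{aligned}$$

A jump of agent $n$ does not change $s'$. Therefore

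$$\mathcal L^ag(s)=\sum_{m\ne n}\sum_zp_m(z\mid s,a_m^*)\,[f(s'^{\,m\to z})-f(s')]-\mathcal L^af(s).$$

Combining these three relations gives

$$\begin{aligned}(\partial_t+\mathcal L^a)g(s)\le{}&d(t)\,[R(s,a^*)-R(s',a^*)]\\&+\sum_{m\ne n}\sum_z\big[p_m(z\mid s,a_m^*)-p_m(z\mid s',a_m^*)\big]f(s'^{\,m\to z})\\&+(\mathcal L^{a^*}-\mathcal L^a)f(s)\\&-\sum_zp_n(z\mid s',a_n^*)\,[f(s^{n\to z})-f(s')].\end{aligned}$$

The first line on the right is at most $\sum_mc_{mn}$. By Proposition 1, the second is at most $\sum_{m\ne n}c_{mn}L_m$. Each of the last two lines is a difference of two averages of $z\mapsto f(s^{n\to z})$, so each is at most $L_n$. The drift of $G_y$ inside a slot is thus at most $D_n$.

It remains to check the slot boundaries. Almost surely no clock rings at $t_k$. With $s=S(t_k)$, the greedy choice of $b(t_k)$ gives

$$G_y(t_k)=\Psi(t_k,s',b(t_k))-U_k(s)\le U_k(s')-U_k(s)=G_y(t_k-).$$

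So $G_y$ can only decrease there. Dynkin's formula completes the proof. ∎

## Appendix C – The Cost of Slowing Down One Agent

We prove Proposition 3. The lower bound is immediate. For the upper bound, let all agents other than $n$ be greedy for $B$, and put

$$\begin{aligned}Y_\alpha(t)&=H_n(t,S(t),b(t);\alpha)=d(t)R_n(S(t),\alpha)+\sum_yp_n(y\mid S(t),\alpha)\,G_y(t),\\Y_*(t)&=\max_\alpha Y_\alpha(t).\end{aligned}$$

Let $\alpha(t)$ be the maximizer. Agent $n$ holds $\alpha(t_k)$ on the $k$-th slot. This policy is admissible for $B\cup\{n\}$, and all expectations below refer to it. By (3),

$$J(B)-J(B\cup\{n\})\le\int_0^h\sum_{k<K}\mathsf E\big[Y_*(t_k+u)-Y_{\alpha(t_k)}(t_k+u)\big]\,\mathrm du .\tag{12}$$

**Telescoping.** Fix $u\in(0,h)$. List the times $t_0,\,t_0+u,\,t_1,\,t_1+u,\dots,t_{K-1}+u$ as $\tau_0<\dots<\tau_r$. Since $Y_*(\tau_j)=Y_{\alpha(\tau_j)}(\tau_j)$,

$$\begin{aligned}\sum_{j<r}\big[Y_*(\tau_{j+1})-Y_{\alpha(\tau_j)}(\tau_{j+1})\big]={}&Y_*(\tau_r)-Y_*(\tau_0)\\&+\sum_{j<r}\big[Y_{\alpha(\tau_j)}(\tau_j)-Y_{\alpha(\tau_j)}(\tau_{j+1})\big].\end{aligned}\tag{13}$$

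The terms on the left are non-negative, and those with even $j$ are the terms in (12). It therefore suffices to bound the expectation of the right-hand side. Since $Y_*\in[-L_n,1+L_n]$, its first difference is at most $1+2L_n$.

**One increment.** Write $\tau=\tau_j$, $\tau'=\tau_{j+1}$ and $\alpha=\alpha(\tau)$. Let

$$I=\sum_mc_{nm}\mathbf 1\{S_m(\tau)\ne S_m(\tau')\}.$$

Then $\mathsf EI\le\Delta(\tau'-\tau)$. Between $S(\tau)$ and $S(\tau')$, the reward $R_n(\cdot,\alpha)$ changes by at most $I$. The distribution $p_n(\cdot\mid\cdot,\alpha)$ changes by at most $I$ in total variation. The function $y\mapsto G_y(\tau')$ has oscillation at most $L_n$. Consequently,

$$Y_\alpha(\tau)-Y_\alpha(\tau')\le d(\tau)-d(\tau')+\ell_nI+\sum_yp_n(y\mid S(\tau),\alpha)\,[G_y(\tau)-G_y(\tau')].$$

The weights in the last sum lie in $[0,1]$ and are determined by the history $\mathcal F_\tau$. By Proposition 2,

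$$\nu_y:=\mathsf E[G_y(\tau)-G_y(\tau')\mid\mathcal F_\tau]+D_n(\tau'-\tau)\ge0 .$$

The conditional expectation of the last sum is therefore at most $\sum_y\nu_y$. This bound no longer involves $\alpha$, so its expectation telescopes over $j$, to at most $q(2L_n+D_nT)$.

**Summation.** The expectation of (13) is at most

$$(1+2L_n)+1+\Delta T\ell_n+q(2L_n+D_nT)\le(2+2q+\Delta T)\ell_n+qTD_n .$$

Integrating over $u$ in (12) proves the proposition. ∎

## Appendix D – One Synchronous Step

We prove Proposition 4. Shift the slot to $[0,h]$ and start from $s$. Define a vector $\tilde S$ as follows. If clock $n$ does not ring, put $\tilde S_n=x_n$. Otherwise, at its first ring, draw $\tilde S_n$ from $p_n(\cdot\mid s,a_n)$, maximally coupled with the agent's actual new state.

Given the clocks and all earlier draws, each such draw has the stated distribution. Hence $\tilde S$ has law $P^a_{h'}(\cdot\mid s)$, where $h'=1-e^{-h}$.

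Clock $n$ rings at least twice with probability at most $h^2/2$. The coupling at its first ring fails with probability at most

$$\int_0^h\sum_{m\ne n}c_{nm}\,t\,\mathrm dt\le\Delta h^2/2 .$$

Replacing $h'$ by $h$ changes the law of each coordinate by at most $h^2/2$ in total variation. It follows that

$$|\mathsf Ef(S(h))-P_h^af(s)|\le\tfrac12(\Delta+2)h^2\sum_nL_n .$$

Also $\mathsf E|R(S(t),a)-R(s,a)|\le N\Delta t$, so the rewards differ by at most $N\Delta h^2/2$. The sum of the two errors is at most $\frac12(\Delta+2)h^2\sum_n\ell_n\le\rho$. ∎

## Appendix E – Accuracy of the Random Field

We prove (9). Write $F=(F_1,\dots,F_N)$, and let $\operatorname{dist}$ be the Hamming distance.

**Recursion on the tree.** The maximization of (7) decomposes over subtrees. Put $\widehat W_v=0$ at the leaves. At a node $v$ of depth $k<K$, put

$$\widehat Q_v(s,a)=d_kR(s,a)+\frac1M\sum_{u:\,u^-=v}\max_{s'}\big[\widehat W_u(s')-\beta\operatorname{dist}(s',F(s,a,\xi(u)))\big]$$

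and $\widehat W_v(s)=\max_a\widehat Q_v(s,a)$. Then $\widehat Q(a)=\widehat Q_{\rm root}(s_0,a)$.

By Proposition 1 and $\beta\ge\max_nL_n$, every state $s''$ satisfies

$$\max_{s'}\big[W_{k+1}(s')-\beta\operatorname{dist}(s',s'')\big]=W_{k+1}(s'').$$

Replacing $\widehat W_u$ by $W_{k+1}$ in the recursion therefore gives

$$\|\widehat W_v-W_k\|_\infty\le\|\widehat Q_v-Q_k\|_\infty\le Z_v+\frac1M\sum_{u:\,u^-=v}\|\widehat W_u-W_{k+1}\|_\infty,$$

where

$$Z_v=\max_{s,a}\Big|\frac1M\sum_{u:\,u^-=v}W_{k+1}(F(s,a,\xi(u)))-P_h^aW_{k+1}(s)\Big|.$$

Hence $Z\le K\bar Z$, where $\bar Z=K^{-1}\sum_{|v|<K}M^{-|v|}Z_v$ is a convex combination of the $Z_v$.

**Concentration.** Let $X$ be a function of independent variables that changes by at most $\lambda_i$ when the $i$-th variable is changed. The bounded differences inequality (McDiarmid 1989) states that

$$\mathsf Ee^{\zeta(X-\mathsf EX)}\le\exp\Big(\frac{\zeta^2}8\sum_i\lambda_i^2\Big)\qquad\text{for all real }\zeta .$$

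For fixed $(s,a)$, changing $\xi_n(u)$ changes the average in $Z_v$ by at most $\ell_n/M$. The squares of these bounds sum to at most $\beta\Lambda N/M$. There are at most $q^{2N}$ pairs $(s,a)$. Sum over the pairs and both signs, and then apply Jensen's inequality to $\bar Z$. For $\zeta>0$ this gives

$$\mathsf Ee^{\zeta\bar Z}\le2q^{2N}\exp\Big(\frac{\zeta^2\beta\Lambda N}{8M}\Big).$$

Markov's inequality with the best $\zeta$, together with (8), yields

$$\mathsf P(Z>\eta N)\le2q^{2N}\exp\Big(-\frac{2M\eta^2N}{K^2\beta\Lambda}\Big)\le2e^{-2N}\le e^{-N}.$$

Similarly,

$$\mathsf E\bar Z\le\inf_{\zeta>0}\Big[\frac{2N(1+\ln q)}\zeta+\frac{\zeta\beta\Lambda N}{8M}\Big]=N\sqrt{\frac{(1+\ln q)\beta\Lambda}M}\le\frac{\eta N}K .$$

The argument applies to any root state, and the bounds only improve for trees of smaller depth. ∎

## Appendix F – Hardness at Fine Accuracy

We prove Theorem 3. Consider a 3-CNF formula whose variables $z_1,\dots,z_r$ are assigned in order. Each variable is designated either as a player's choice or as a fair coin. It is PSPACE-hard to distinguish the following cases:

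- **Yes:** some strategy satisfies the formula with probability one.
- **No:** every strategy satisfies it with probability at most $\frac12$.

This is IP = PSPACE with public coins and perfect completeness (Shamir 1992). The verifier's final computation is encoded by additional choice variables, as in the Cook–Levin theorem.

**Writers.** For each variable, create a group of $8r$ agents. There are $N_0=8r^2$ of these writers. They have states $\{\bot,0,1\}$ and actions $\{\text{wait},0,1\}$, and start in $\bot$. A writer changes state only if it rings while in $\bot$ and not waiting. It then writes its action if its variable is a choice, and a fair bit if its variable is a coin. Writers earn no reward.

Let $\mu_j$ be the number of agents in group $j$ that have written. Put

$$E_1=\sum_j\mu_j(\mu_j-1)+\sum_{j<r}\mu_{j+1}(1-\mu_j)^2 .$$

This is a non-negative integer. It vanishes exactly when $\mu=(1,\dots,1,0,\dots,0)$. We call such states *legal*. They encode assignments of an initial segment of the variables.

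For each literal, count the agents in its group that have written the value falsifying it. Let $E_2$ be the sum, over clauses, of the product of these counts. The cost rate is

$$E=N_0E_1+E_2+(1-\mu_r)^2\ \ge0 .$$

**Rewards.** The cost is a polynomial of degree at most three in the state indicators of the writers. Its coefficients are integers, and the sum $\Sigma$ of their absolute values is polynomially bounded.

For each monomial $\chi$ with coefficient $\lambda$, add an agent with one state and one action. Its parents are the writers that occur in $\chi$, and its reward is $\frac12-\lambda\chi/(2\Sigma)\in[0,1]$. The total reward rate is a known constant minus $E/(2\Sigma)$. All row and column sums of $C$ are at most $\frac32$.

**Yes case.** Let only the first empty group act, and let it follow the winning strategy. The state stays legal, and no clause is ever falsified. Each group needs expected time $1/(8r)$ to write. The expected cost over $[0,1]$ is therefore at most $\frac18$.

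**No case.** Fix any policy. Consider the player's optimal winning probability from the currently encoded assignment, and set it to zero from the first illegal state on. This process is a supermartingale that starts at or below $\frac12$. So, with probability at least $\frac12$, no complete satisfying assignment is reached before the first illegal state. In that event one of the following two disjoint events occurs.

1. The state is legal throughout $[0,\frac12]$ and does not encode a complete satisfying assignment during that time. The cost is then at least $\frac12$.
2. An illegal state is entered by time $\frac12$. It persists at least until the next ring of a writer. Its expected duration within the horizon is at least $(1-e^{-N_0/2})/N_0\ge1/(2N_0)$. Conditionally on this event, the expected cost is at least $\frac12$.

Hence every policy has expected cost at least $\frac14$.

**Amplification.** The two cases are separated by a gap of $1/(16\Sigma)$ in $V^*$. Let the instance have $N_1$ agents, and take $N/N_1$ disjoint copies. Optimal values add over the copies, because the sum of their value functions solves (2) with $B=\emptyset$. The gap becomes $N/(16\Sigma N_1)$. It exceeds $2N^{1-c}$ once $N^c>32\Sigma N_1$, which for fixed $c$ requires only polynomially many copies. ∎
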